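# The Cost of Descriptive Generalization of Regular Languages by Single Occurrence Regular Expressions with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** XML schema inference is often posed as descriptive generalization: find an inclusion-minimal expression of a fixed class that covers the data. For single occurrence regular expressions this takes polynomial time, even if the data is a whole regular language. We determine how the problem changes with interleaving. The data comes from a standard regular expression of size $N$ over an unbounded alphabet. The hypotheses are single occurrence regular expressions with interleaving (*ISOREs*), classified by *depth*, the number of nested alternations of iteration and interleaving. In the worst case, a descriptive learner needs examples of length $O(N)$ at depth 0, $2^{N^{\Theta(1)}}$ at depth 1, and $2^{2^{N^{\Theta(1)}}}$ at every larger depth and for all ISOREs. Computing a descriptive ISORE from the given expression is PSPACE-complete at depth 1 and EXPSPACE-complete from depth 2 on, although the output has linear size.

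**Keywords:** XML · Regular expression · Interleaving · Descriptive generalization · Complexity

## 1 Introduction

The content models of an XML schema are regular expressions, so recovering a missing schema means learning expressions from positive examples. Gold [9] showed that the regular languages cannot be identified from such data. In *descriptive generalization*, introduced by Freydenberger and Reidenbach [7], the source language need not belong to the hypothesis class. The learner must converge to an inclusion-minimal hypothesis that contains it.

Without interleaving this model works well. Bex et al. [2] proposed single occurrence regular expressions (SOREs). Freydenberger and Kötzing [6] compute a descriptive SORE from a single occurrence automaton in polynomial time. This covers every source given by a regular expression, since the automaton records only first symbols, last symbols, adjacent pairs and the empty string.

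Relax NG also offers interleaving, and several classes have been designed for it. Peng and Chen [13] introduced SIREs and gave an NP-hardness result for their notion of a minimal SIRE of a finite sample. Zhang et al. [16] proposed chain regular expressions with interleaving (ICHAREs), with an algorithm aimed at descriptive output. They call the surrounding single occurrence class ISORE. Li et al. [10] call it SOIRE and report that it covers 93.24% of their Relax NG expressions. Learning algorithms for this class and its subclasses appear in [10,14,15].

As for decision problems, inclusion is EXPSPACE-complete for expressions with interleaving and repeated symbols [11], and their deterministic automata can be doubly exponential [8]. Inclusion is polynomial if symbols do not repeat and the star is applied only to disjunctions of symbols [4]. Hardness of inclusion does not by itself make inference hard, because an inference algorithm may return any one of many minimal expressions.

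In this paper we ask whether the guarantee sought in [16] can be had for all ISOREs, and at what price. Our contributions are as follows.

1. We determine the worst-case length of the examples needed by a descriptive learner, for sources given by standard regular expressions. It is at most linear at depth 0, which includes the ICHAREs, exponential at depth 1, and doubly exponential from depth 2 on.
2. We prove that computing a descriptive ISORE from such a source is PSPACE-complete at depth 1 and EXPSPACE-complete from depth 2 on. So the polynomial-time result of [6] cannot be extended to all ISOREs, without any complexity assumption.
3. We give two families of ISOREs with characteristic samples of polynomial size, in the sense of Angluin [1]: every ISORE containing the sample contains the whole language. This removes the freedom of the inference algorithm.

The alphabet grows in all our lower bounds. The first result concerns finite samples from the source. The second takes the source expression itself as input.

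Section 2 gives the definitions. Section 3 contains an inference algorithm and the upper bounds. The lower bounds are proved in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

**Definition 1 *ISORE.*** *An ISORE over $\Sigma$ is built from symbols by disjunction $|$, concatenation $\cdot$, interleaving $\&$ and the unary operators $?$ and $+$, and contains no symbol twice. We write $s^*$ for $(s^+)^?$. A subexpression $s^+$ is an iteration. An expression is nullable if it accepts $\varepsilon$.*

We always collapse runs of unary operators, so an ISORE has size $O(|\Sigma|)$. Let $sym(s)$ be the set of symbols of $s$. The projection $\pi_s(w)$ erases from $w$ all symbols outside $sym(s)$. A *factor* is a contiguous substring. We use three elementary facts.

- If $t$ is a subexpression of $s$, then $\pi_t(L(s)^*)\subseteq L(t)^*$.
- If $t$ is a subexpression of $s$, every string of $L(t)$ is a factor of a string of $L(s)$.
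- If $s=s_1\&s_2$, a string $w$ over $sym(s)$ is in $L(s)$ iff $\pi_{s_i}(w)\in L(s_i)$ for $i=1,2$. Hence $\pi_{s_i}(L(s)^+)\subseteq L(s_i)^+$.

**Definition 2 *Depth.*** *The depth of an ISORE is the largest $d$ for which there are nested subexpressions $u_1\supset v_1\supset\dots\supset u_d\supset v_d$, where each $u_i$ is an iteration and each $v_i$ is an interleaving. $\mathcal D_d$ is the class of ISOREs of depth at most $d$, and $\mathcal D_\infty$ is the class of all ISOREs.*

For example, $(ab)^+\&c$ has depth 0, $(a\&b^+)^+$ has depth 1, and $((a\&b)^+\&c)^+$ has depth 2. SOREs and ICHAREs have depth 0.

**Definition 3 *Descriptive Generalization.*** *An expression $r\in\mathcal D$ is $\mathcal D$-descriptive for a language $K$ if $K\subseteq L(r)$ and no $s\in\mathcal D$ satisfies $K\subseteq L(s)\subsetneq L(r)$.*

A *source* is a regular expression $E$ without interleaving, in which symbols may repeat. Hypotheses for $E$ are taken over $\Sigma=sym(E)$, which we assume nonempty.

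**Definition 4 *Convergence Length.*** *The convergence length of $E$ for $\mathcal D$ is the least $\ell$ with the following property: every finite $S\subseteq L(E)$ that contains all strings of $L(E)$ of length at most $\ell$ has the same $\mathcal D$-descriptive expressions as $L(E)$. Its maximum over sources of size at most $N$, for $\mathcal D=\mathcal D_d$, is denoted by $\ell_d(N)$.*

**Forbidden pairs.** A pair $(a,b)\in sym(s)^2$ is *forbidden* in $s$ if no string of $L(s)$ has $ab$ as a subsequence. For such a pair, $uabv\in L(s)^*$ implies $ua,bv\in L(s)^+$. We call this the *cut rule*.

A subexpression is *outer* if it is not strictly inside an iteration. The next lemma adapts the constraint description of Colazzo, Ghelli and Sartiani [4].

**Lemma 1.** *A string $w$ over $sym(s)$ is in $L(s)$ iff the following conditions hold.*

- (a) *No forbidden pair of $s$ is a subsequence of $w$.*
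- (b) *$w\ne\varepsilon$ unless $s$ is nullable. If $w$ contains a symbol of an outer subexpression $t_1t_2$ or $t_1\&t_2$, then it contains a symbol of each non-nullable $t_i$.*
- (c) *$\pi_t(w)\in L(t)^*$ for each outer iteration $t$.*

*In particular, a string of $L(s)^+$ that satisfies (a) is in $L(s)$.*

*Proof.* If $w\in L(s)$, then $\pi_t(w)\in L(t)\cup\{\varepsilon\}$ for every outer $t$, and the conditions follow.

Conversely, the conditions give this property by induction on outer $t$. Iterations are covered by (c). For an outer symbol $a$, the pair $(a,a)$ is forbidden. For $t_1|t_2$, all mixed pairs are forbidden. For $t_1t_2$, all pairs in $sym(t_2)\times sym(t_1)$ are forbidden, and (b) applies. For $t_1\&t_2$ we use (b), and $?$ is immediate. At $t=s$, condition (b) gives $w\in L(s)$.

The last claim holds because (b) and (c) are preserved by concatenation. ∎

## 3 Inference Algorithm and Upper Bounds

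The algorithm is an exhaustive search. Section 4 shows that for $d\ge1$ it lies in the best possible complexity class.

> **Algorithm 1.** Descriptive$(E,d)$
>
> **Input:** a source $E$ over $\{a_1,\dots,a_n\}$
>
> **Output:** a $\mathcal D_d$-descriptive expression for $L(E)$
>
> 1. $r\leftarrow(a_1|\cdots|a_n)^*$
> 2. **for** each $s\in\mathcal D_d$: **if** $L(E)\subseteq L(s)\subseteq L(r)$ **then** $r\leftarrow s$
> 3. **return** $r$

Suppose that $L(s)$ contains $L(E)$ and is contained in the language of the output. Then $s$ passed the test when it was examined, so the output is equivalent to $s$. Thus the algorithm is correct. The enumeration needs polynomial space, and it remains to bound the inclusion tests.

**Theorem 1.**

1. *$\ell_0(N)\le3N+2$. The same bound holds for every subclass of $\mathcal D_0$.*
2. *$\ell_1(N)\le2^{N^{O(1)}}$, and Algorithm 1 runs in polynomial space for $d\le1$.*
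3. *For $2\le d\le\infty$, $\ell_d(N)\le2^{2^{O(N)}}$, and Algorithm 1 runs in exponential space.*

*Proof.* For the length bounds it suffices to show that a hypothesis $r$ with $L(E)\not\subseteq L(r)$ misses a string of $L(E)$ within the bound. Then the sample and $L(E)$ are contained in exactly the same hypotheses. The source has an NFA with at most $N+1$ states.

1\. *Depth 0.* Each outer iteration $t$ is a SORE. So $L(t)^*$ is described by its allowed first symbols, last symbols and adjacent pairs [2]. By Lemma 1, a string is outside $L(r)$ iff it has one of these defects:

- a symbol outside $sym(r)$;
- a forbidden pair;
- a violation of one clause of (b);
- a wrong first symbol, last symbol or adjacent pair in its projection on an outer iteration.

The strings with any one specific defect are recognized by a DFA with at most three states. Its product with the NFA has at most $3N+3$ states, which gives the bound.

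2\. *Depth 1.* First let $s$ have depth 0. By the list above, a deterministic machine recognizes $L(s)$ if it remembers the set of symbols read and the last symbol read from each outer iteration. It stops at a foreign symbol, a forbidden pair, a wrong first symbol or a wrong adjacent pair. It checks the other conditions at the end.

Run this machine on all suffixes of one string. Two surviving runs that have read the same set of symbols have the same state. These sets form a chain, so at most $n+1$ states occur.

Now let $r$ have depth 1, and let $t$ be an outer iteration. It is built by $|,\cdot,?,+$ from *blocks* of depth 0, namely its maximal interleavings and its remaining symbols. Apply the usual $\varepsilon$-NFA construction to $t^*$, with the machine above for each block. After a string $v$, every reachable state of a block results from reading a suffix of $v$. So the reachable subset has polynomial size.

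With Lemma 1, this gives a DFA for $r$ whose states have polynomially many bits and whose transitions are computable in polynomial time. Both claims follow by reachability in product automata.

3\. *Any depth.* An ISORE has an NFA with $2^{O(n)}$ states, obtained by taking products at interleavings [11]. Determinize it on the fly and argue as in case 2. ∎

## 4 Lower Bounds

### 4.1 Test Expressions and Their Characteristic Samples

The alphabet $\Sigma$ consists of *marks* $\#_0,\dots,\#_z$, where $z\ge0$, and the symbols of $m\ge1$ *registers*. A *test expression* is

$$G=B^+,\qquad B=\#_0\ \&\ \#_1^?\ \&\cdots\&\ \#_z^?\ \&\ R_1\ \&\cdots\&\ R_m .$$

It has one of two forms.

- *Shallow:* register $k$ has the symbols $c_k,o_k$, and $R_k=(o_k^*\&c_k^+)^?$. Then $G$ has depth 1.
- *Deep:* register $k$ has the symbols $c_k,o_k,x_k$, and $R_k=((x_k^*o_k^*)\&c_k^+)^*$. Then $G$ has depth 2.

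A nonempty string over register $k$ is in $L(R_k)$ iff it can be cut into pieces that each contain $c_k$ and have no $o_k$ before an $x_k$.

Call a string *simple* if no mark occurs in it twice. Call it *plain* if, in addition, no $o_k$ occurs before an $x_k$ of the same register. Put $\gamma=c_1\cdots c_m$. For simple $u$, let $\bar u=\gamma$ if $u$ contains $\#_0$, and $\bar u=\#_0\gamma$ otherwise. If $u$ is plain, then $\bar uu$ and $u\bar u$ are in $L(B)$.

For a symbol $a$, let $a^\circ$ be $\#_0$ if $a=\#_0$, $\#_0c_ka$ if $a\in\{o_k,x_k\}$, and $\#_0a$ otherwise. A string of $L(B)$ that contains $a$ contains all symbols of $a^\circ$.

The sample $T_G$ consists of the following strings.

- (T1) $\bar uuv\bar v$, for all plain $u,v$ of length at most 3.
- (T2) $\bar aa$, $a\bar a$ and $a^\circ$, for all $a\in\Sigma$.
- (T3) In the deep case, $\gamma u\bar u$ for the following $u$, where $e\in\Sigma\cup\{\varepsilon\}$:
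  - $u=o_kx_kc_k\,e\,o_kx_k$, with $e$ not in register $k$;
  - $u=o_kx_k\,e\,o_jx_j$, with $j\ne k$ and $e\notin\{o_k,x_k,o_j,x_j\}$.

All these strings are in $L(G)$, and $T_G$ can be listed in polynomial time.

**Theorem 2.** *Let $G$ be a test expression. Every ISORE $r$ over $\Sigma$ with $T_G\subseteq L(r)$ satisfies $L(G)\subseteq L(r)$.*

*Proof.* We have $\pi_s(T_G)\subseteq L(s)^*$ for every subexpression $s$ of $r$. Call $s$ *free* if it accepts each of its symbols as a one-symbol string, and *light* if it is free and nullable. A *conflict* of $s$ is a forbidden pair that is not of the form $(\#_i,\#_i)$. We use two observations.

- (O1) A light $s$ accepts every simple string over $sym(s)$ that has no conflict as a subsequence. This follows from Lemma 1.
- (O2) Let $s=s_1\&s_2$ and let $v$ be a string over $sym(s)$. If $\pi_{s_1}(v)\in L(s_1)^+$ and all factors of $\pi_{s_2}(v)$, including $\varepsilon$, are in $L(s_2)$, then $v\in L(s)^+$. To see this, cut $v$ along a factorization of $\pi_{s_1}(v)$.

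**Claim A.** *The operands of every disjunction in $r$ are free, and those of every concatenation are light.*

Let $s$ have operands $s_1,s_2$, and take $a\in sym(s_1)$ and $b\in sym(s_2)$. One of $ab$ and $ba$ is plain, so both $aba$ and $bab$ occur as factors in (T1). As $L(s)^*\subseteq(L(s_1)\cup L(s_2))^*$, we get $a\in L(s_1)$ and $b\in L(s_2)$. If $s=s_1s_2$, the string $b\bar b$ shows that $s_1$ is nullable, and $\bar aa$ shows that $s_2$ is nullable.

Hence all disjunctions are free and all concatenations are light.

**Claim B.** *Let $s$ be an interleaving of $s_1$ and $s_2$, in either order. If $s_1$ is not light and $s_2$ has a conflict, then $s_2$ has exactly one conflict. It has the form $(o_k,x_k)$, with $c_k\in sym(s_1)$.*

Choose $e\in sym(s_1)\cup\{\varepsilon\}$ with $e\notin L(s_1)$. No string of $T_G$ has a factor $ab\,y\,a'b'$ where $(a,b)$ and $(a',b')$ are conflicts of $s_2$ and $\pi_{s_1}(y)=e$. Otherwise the cut rule gives $b\,\pi_s(y)\,a'\in L(s)^+$. Then $e\in L(s_1)^+$, and so $e\in L(s_1)$.

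If a conflict $(a,b)$ is not of the form $(o_k,x_k)$, then $ab$ is plain. If $e$ is some $o_j$, then $abe$ is plain, and otherwise $eab$ is plain. So (T1) contains the excluded factor $ab\,e\,ab$.

If $(o_k,x_k)$ is a conflict and $c_k\notin sym(s_1)$, the first form in (T3) is an excluded factor. If there are two different conflicts, the second form is one. This proves Claim B.

Now fix $w\in L(B)$. We prove $\pi_s(w)\in L(s)^*$ by induction on $s$. This is clear if $s$ is free, if its top operator is unary, or if $\pi_s(w)=\varepsilon$. By Claim A we may therefore assume that $s=s_1\&s_2$, that the operands are not both light, and that $\pi_s(w)$ contains some symbol $a$.

Put $w_i=\pi_{s_i}(w)$. Then $w_i\in L(s_i)^+$. For $w_i\ne\varepsilon$ this is the induction hypothesis. If $w_i=\varepsilon$, then $\pi_s(a^\circ)$ is nonempty and has no symbol of $s_i$, so $s_i$ is nullable.

Up to exchanging the operands, three cases remain.

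1\. *Neither operand has a conflict.* Lemma 1 gives $w_i\in L(s_i)$, so $\pi_s(w)\in L(s)$.

2\. *$s_2$ is light and has no conflict.* Apply (O1) and (O2).

3\. *$s_1$ is not light and $s_2$ has a conflict.* By Claim B, the only conflict of $s_2$ is $(o,x)=(o_k,x_k)$, and $c=c_k$ belongs to $s_1$.

We first show that $s_2$ is light. Every subexpression of $s_2$ containing both $o$ and $x$ has the conflict $(o,x)$, so it is not an iteration. The smallest of them is not an interleaving. It is not a disjunction either, since $(x,o)$ would then be a second conflict of $s_2$. So it is a concatenation, and is light. Lightness passes upward through $?$, $|$ and $\cdot$ by Claim A. It also passes through $\&$: the other operand does not contain $c$, so it is light by Claim B.

By (O1), $s_2$ therefore accepts every simple string over $sym(s_2)$ with no $o$ before an $x$. Next we prove:

> (∗) If a subexpression $t$ of $s_1$ contains $c$, then every simple string over $sym(t)$ that contains $c$ is in $L(t)^+$.

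The factors $oxc\,e\,ox$ in (T3) and the cut rule for $s$ give $ce\in L(s_1)^+$, both for $e=\varepsilon$ and for all $e\in sym(s_1)\setminus\{c\}$. So the subexpressions of $s_1$ without $c$ are free, and those with $c$ accept the string $c$.

We prove (∗) by induction on $t$. Again only a non-free $t=t_1\&t_2$ needs an argument. Let $c$ belong to $t_1$. Then $t_2$ is free, and it is nullable because $c\in L(t)$. Hence $t_1$ is not light. Choose $e\in sym(t_1)\cup\{\varepsilon\}$ outside $L(t_1)$.

By Claim B, a conflict of $t_2$ would be $(o_j,x_j)$ with $j\ne k$. Take the string of (T3) with the factor $ox\,e\,o_jx_j$. Apply the cut rule for $s$ at $ox$, project the right part on $t$, and apply the cut rule for $t$ at $o_jx_j$. We get $e\,o_j\in L(t)^+$, so $e\in L(t_1)$, a contradiction. Thus $t_2$ has no conflict. Now (∗) follows from the induction hypothesis, (O1) and (O2).

If $w$ contains no $c$, it contains no $o$, and (O2) applies to $\pi_s(w)$ directly. Otherwise, cut $\pi_s(w)$ into pieces that each contain $c$ and have no $o$ before an $x$. This is possible because $w\in L(B)$. Each piece is in $L(s)^+$ by (∗) and (O2). This finishes case 3.

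All symbols occur in $r$, so we have shown $L(B)\subseteq L(r)^+$. Every string of length two is a factor in (T1), so $r$ has no forbidden pair. By Lemma 1, $L(r)^+=L(r)$. Hence $L(G)=L(B)^+\subseteq L(r)$. ∎

### 4.2 Recognizing a Test Expression

An inference algorithm may return the language of $G$ in a different syntactic form. We need to recognize all such forms.

**Lemma 2.** *Given a test expression $G$ and an ISORE $r$ over $\Sigma$ with $L(G)\subseteq L(r)$, one can decide in polynomial time whether $L(r)=L(G)$.*

*Proof.* We show that equality is equivalent to three conditions.

1. Every operator on the path from the root of $r$ to $\#_0$ is $+$ or $\&$.
2. Every iteration that contains a mark contains $\#_0$ and all register symbols.
3. For every $k$, the projection of $L(r)$ on register $k$ is contained in $L(R_k)$.

These can be checked in polynomial time. For condition 3, erasing the other symbols from $r$ and simplifying leaves an ISORE of constant size.

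Assume condition 1. Since $\#_0\in L(r)$, all operands hanging off the path are nullable. So each subexpression on the path accepts $\#_0$, and the languages increase toward the root. Since $\#_0\#_0\in L(r)$, there is a lowest iteration $t^+$ on the path.

*Sufficiency.* A string of $L(t)$ has exactly one $\#_0$. By condition 2 it is simple, and by condition 3 it is in $L(B)$. Thus $L(t^+)\subseteq L(G)$. Higher iterations preserve containment in $L(G)$. By condition 2, a higher interleaving only inserts new optional marks, each at most once. This also preserves it.

*Necessity.* Let $L(r)=L(G)$. A $?$ or $|$ on the path would give a string without $\#_0$. So would a concatenation, by Claim A. This proves condition 1, and condition 3 is clear.

An iteration containing $\#_i$ accepts a string with three occurrences of $\#_i$. Being a factor of a string of $L(G)$, this string has a factor in $L(B)$, and so contains $\#_0$. The iteration therefore contains $t^+$. It remains to show that $t$ contains all register symbols.

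Suppose that $a\in\{o_k,x_k\}$ is outside $t$. Then $a$ lies in one operand of an interleaving whose other operand accepts $\#_0^4$. So $r$ accepts a string with the factor $\#_0\#_0\,a\,\#_0\#_0$. This string is not in $L(B)^+$, since the piece containing $a$ would have no $c_k$. Finally, $o_k\in sym(t)$ and $L(t)\subseteq L(G)$ imply $c_k\in sym(t)$. ∎

### 4.3 Depth 1: Simulating an Automaton

A string is in $L(G)$ iff it can be cut into *segments* in $L(B)$, each containing one $\#_0$. In both reductions, cuts will be possible only at designated positions called *ports*.

**Lemma 3.** *From an NFA $\mathcal A$ one can compute in polynomial time a shallow test expression $G$ and nonempty strings $\alpha$, $\omega$ and $\beta_a$ (one for each input letter $a$) such that $\mathcal A$ accepts $a_1\cdots a_k$ iff $\alpha\beta_{a_1}\cdots\beta_{a_k}\omega\in L(G)$.*

*Proof.* Let the states be $1,\dots,n$, and put $q=2n$. A relation on $\{1,\dots,q\}$ is *basic* if it has the form

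$$\{(i,j): f(i)\le j\le h(i),\ i\le g(j)\},$$

where $f,g,h$ map $\{1,\dots,q\}$ to itself and $h$ is nondecreasing. The identity is basic, with $f=h=\mathrm{id}$ and $g\equiv q$. Small changes give three more basic relations.

- Setting $h(1)=2$ adds the pair $(1,2)$.
- Setting $f(1)=2$ removes the pair $(1,1)$.
- Setting $h(i)=i+1$, and taking for $f$ and $g$ the transposition of $i$ and $i+1$, gives that transposition.

By composing these we can permute indices, copy any index to another, and drop any index.

For a letter $a$, let $\sigma_a$ be a sequence of basic relations that copies $i$ to $n+j$ for each $a$-transition from $i$ to $j$, drops $1,\dots,n$, and exchanges the two halves. Let $\sigma_{in}$ drop all indices except the initial states, and $\sigma_{out}$ all except the final states. Pad each sequence so that it ends with the identity and its length is divisible by 3. Then $\mathcal A$ accepts $a_1\cdots a_k$ iff

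$$\rho_0\cdots\rho_{M-1}=\sigma_{in}\sigma_{a_1}\cdots\sigma_{a_k}\sigma_{out}$$

has a *path*, that is, indices $i_0,\dots,i_M$ with $(i_l,i_{l+1})\in\rho_l$ for all $l$.

**Encoding.** We use three disjoint banks. Each has registers $F_i,K_i,Z_i$ and an optional mark $\#_i$, for $1\le i\le q$. There is one further register $Z$. We write $c(F)$ and $o(F)$ for the symbols of a register $F$.

Arrange the ports $(l,i)$, for $0\le l\le M$ and $1\le i\le q$, in lexicographic order. They divide the string into *gaps*, including one at each end. Below, "before" and "after" refer to the adjacent gap. For $\rho_l$, given by $f,g,h$, place the following symbols of bank $l\bmod3$, for all $i$ and $j$.

1. $c(F_i)$ before port $(l,i)$, $o(F_i)$ after it, and another $c(F_i)$ before port $(l+1,f(i))$.
2. $o(K_j)$ before port $(l+1,j)$, $c(K_j)$ after it, and another $c(K_j)$ after port $(l,g(j))$.
3. $\#_i$ after port $(l,i)$ and after port $(l+1,h(i))$.

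Put $\#_0$ in the first gap and after each port $(l,q)$. Order each gap in a fixed way. Finally, enclose the contents of the gap after $(l,i)$ between $c(Z_i)$ on the left and $o(Z_i)$ on the right, from bank $l\bmod3$. Enclose the first gap in the same way using $Z$.

By the padding, the string has the form $\alpha\beta_{a_1}\cdots\beta_{a_k}\omega$ for fixed strings of polynomial length.

**Correctness.** A cut strictly inside a gap separates its last symbol, an $o$, from the matching $c$ at its start. Any later $c$ of that register is at least two occurrences of $\#_0$ away. So a valid segmentation cuts only at ports, and at exactly one port $(l,i_l)$ for each $l$. The enclosing registers are then satisfied.

Consider the symbols placed for $\rho_l$, and put $i=i_l$ and $j=i_{l+1}$. They lie in three consecutive segments, which contain no symbols placed for another relation of the same bank. In the first and third of these segments, each $o$ is accompanied by its $c$ and no mark repeats.

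In the middle segment only $o(F_i)$ and $o(K_j)$ have lost the neighbouring $c$. The other $c(F_i)$ is present iff $f(i)\le j$. The other $c(K_j)$ is present iff $i\le g(j)$. A mark repeats iff $h(i')<j$ for some $i'\ge i$, that is, iff $h(i)<j$. So valid segmentations correspond exactly to paths. ∎

### 4.4 Depth 2: Simulating an Exponential Corridor

An occurrence of $c$ in a string over $\{c,o,x\}$ is *exposed* if it is not the middle of a factor $ocx$.

**Lemma 4.** *A nonempty string over $\{c,o,x\}$ without the factor $ox$ is accepted by $((x^*o^*)\&c^+)^*$ iff it has an exposed $c$.*

*Proof.* Suppose that none of its $k$ occurrences of $c$ is exposed. Each of the $k$ disjoint factors $ocx$ must be cut. This gives at least $k+1$ pieces, and one of them has no $c$.

Conversely, fix an exposed $c$. In every factor of the form $oc^jx$, select an occurrence of $c$ different from the fixed one. This is possible since $j\ge1$, and $j\ge2$ if the factor contains the fixed one. Cut just after each selected $c$ to the left of the fixed one, and just before each selected $c$ to its right. Every piece contains a $c$. Every factor $oc^jx$ is cut, so no piece has an $o$ before an $x$. ∎

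Thus an intact factor $ocx$ does not help a segment. Cutting it into $oc$ and $x$ helps the left segment. Cutting it into $o$ and $cx$ helps the right one.

A *corridor instance* consists of a finite tile set $\Theta$, relations $H,V\subseteq\Theta^2$, tiles $\theta_{in},\theta_{out}$, and $n\ge1$ in unary. A *solution* is an array of $h\ge1$ rows of $2^n$ tiles. Horizontal neighbours must be in $H$ and vertical neighbours in $V$. The first row starts with $\theta_{in}$ and the last row ends with $\theta_{out}$. Solvability is EXPSPACE-complete [3,5]. As in [11,12], our expression accepts a proposed solution by locating an error in it.

**Lemma 5.** *From a corridor instance one can compute in polynomial time a deep test expression $G$ and a source $E$ over its alphabet such that $L(E)\not\subseteq L(G)$ iff the instance is solvable. If $w\in L(E)\setminus L(G)$, there is a solution with at most $|w|$ rows.*

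*Proof.* Put $D_0=\Theta$ and $D_g=\{(g,0),(g,1)\}$ for $1\le g\le n$. Let $D$ be the union of these sets. A choice of one element from each $D_g$ specifies a tile and an $n$-bit address. For a tile $\theta$, let $Bad(\theta)=\{\eta\in\Theta:(\theta,\eta)\notin V\}$. For the other $d\in D$, let $Bad(d)=\{d\}$.

Let $D'=\{d':d\in D\}$ be a copy of $D$, and put $\Lambda=D\cup D'$. The expression $G$ has the single mark $\#_0$ and two banks of registers. Each bank is indexed by $\Lambda\cup\{p\}$.

**Encoding.** A string of $E$ consists of rows numbered $-1,0,1,\dots,h$. In row $j$, bank $j\bmod2$ is *new* and the other bank is *old*. For $u\in\{c,o,x\}^*$, let $\mathrm{new}(u,Y)$ be the concatenation, in a fixed order, of the copies of $u$ in the registers $Y$ of the new bank. Define $\mathrm{old}(u,Y)$ likewise. Put

$$\begin{aligned}
\varphi&=\mathrm{new}(o,\Lambda)\ \mathrm{old}(ocx,\{p\})\ \mathrm{old}(x,D),\\
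P(X,Y)&=\mathrm{old}(oc,X)\ \varphi\ \mathrm{new}(cx,Y),\\
head&=P(D,D')\prod_{k\in D'}P(D,\Lambda\setminus\{k\}),\\
sep&=\mathrm{new}(ocx,\Lambda\cup\{p\})\ \#_0\ \mathrm{old}(cc,\Lambda\cup\{p\}).
\end{aligned}$$

Each $\varphi$ has one *port*, between the $c$ and the $x$ of register $p$. For $d,e\in D_g$, put

$$\mu(d,e)=\mathrm{new}(cx,Bad(d))\ \mathrm{old}(oc,D_g\setminus\{d\})\ \mathrm{old}(cx,\{d'\})\ \mathrm{old}(o,\{e'\}).$$

The string $\mu(d,\bot)$ omits the last factor. A *cell* with *content* $(d_0,\dots,d_n)$ and *announcement* $(e_0,\dots,e_n)$ is

$$P(D,D')\ \mu(d_0,e_0)\cdots\mu(d_n,e_n)\ P(\emptyset,\Lambda).$$

In an *inner* cell, $(d_0,e_0)\in H$ and the announced address is the content address plus one. In a *last* cell, the content address is $2^n-1$ and all $e_g$ are $\bot$.

Row $-1$ is $\mathrm{new}(cc,\Lambda)\,sep$, and row $0$ is $head\ sep$. Each row $j\ge1$ has the form

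$$head\ \ \mathrm{old}(o,\{e_0',\dots,e_n'\})\ \ (\text{inner cell})^*\ \ (\text{last cell})\ \ P(\emptyset,\Lambda)\ \ sep,$$

where $(e_0,\dots,e_n)$ announces address 0 and some tile. We require $h\ge1$, that row 1 first announces $\theta_{in}$, and that the last cell of row $h$ contains $\theta_{out}$. The string ends with $cc$ in both registers $p$.

These strings are described by an expression $E$ of polynomial size. For an inner cell, take a disjunction over the position of the lowest zero bit, and then choose the higher bits independently. The alternation of banks needs only a constant number of copies of the row expression.

No register sees the factor $ox$. Indeed, within its register every $x$ directly follows a $c$, except in $\mathrm{old}(x,D)$, where it follows a $c$ or an $x$. So Lemma 4 applies to all nonempty projections of segments on registers.

**Cuts lie at ports.** In a valid segmentation, let segment $j$ be the one containing the $\#_0$ of row $j$. Let $j<h$. By induction, this segment starts at a port of row $j$, or at the beginning of the string if $j=-1$. Its projection on register $p$ of bank $j\bmod2$ is $ocx$ followed by a prefix of $ocx\,ocx\cdots$. By Lemma 4 it must end in $oc$. So the segment ends at a port of row $j+1$.

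**Valid segments.** For a port, let $X$ be the set of old registers in $D$ that receive $oc$ between the preceding $\varphi$ and its own. Let $Y$ be the set of new registers that receive $cx$ between its own $\varphi$ and the next. Both are taken within the row, ignoring $sep$.

| Port | $X$ | $Y$ |
|---|---|---|
| *idle* (first in $head$) | $D$ | $D'$ |
| *probe* $k$ (others in $head$) | $D$ | $\Lambda\setminus\{k\}$ |
| *write* (first in a cell) | $D$ | $D'\cup Bad(d_0)\cup\{d_1,\dots,d_n\}$ |
| *read* (second in a cell) | $D\setminus\{d_0,\dots,d_n\}$ | $\Lambda$ |
| *closing* (after the last cell) | $\emptyset$ | $\Lambda$ |

A *fault* of $k\in D'$ is a factor $\mathrm{old}(cx,\{k\})$ of a cell whose preceding symbol in that register is not $o$. If every cell of a row matches the preceding announcement, the row has no fault. Otherwise the first mismatching cell has a fault, since all earlier announcements have been used up.

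Choose a port $P_j$ in each row $j=0,\dots,h$. Segment $-1$ is then always in $L(B)$. In segment $j\ge0$, register $p$ of bank $j\bmod2$ has an exposed $c$, and every register of the other bank contains $cc$. A register $k\in\Lambda$ of bank $j\bmod2$ sees, in order:

1. $cx$ if $k\in Y(P_j)$, and nothing otherwise;
2. a string of $(o|ocx)^*$, followed by the $ocx$ of $sep$;
3. if $j<h$ and $k\in D$, a string of $(x|ocx)^*$, followed by $oc$ exactly when $k\in X(P_{j+1})$;
4. if $j<h$ and $k\in D'$, a string of $(o|cx)^*$, whose exposed occurrences of $c$ are its faults.

By Lemma 4, segment $h$ is valid iff $Y(P_h)=\Lambda$. For $0\le j<h$, segment $j$ is valid iff

> (†) $D\subseteq Y(P_j)\cup X(P_{j+1})$, and every $k\in D'\setminus Y(P_j)$ has a fault in row $j+1$ before $P_{j+1}$.

Three cases have to be considered.

1\. *Some $k$ has a fault in a row $j\ge1$.* Choose probe $k$ in row $j-1$, idle ports in earlier rows, and closing ports in later rows. All segments are valid, so $G$ accepts.

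If there is no fault, each row lists the addresses $0,\dots,2^n-1$ in order. Its tiles respect $H$, and the conditions on $\theta_{in}$ and $\theta_{out}$ hold.

2\. *There is no fault, but two cells with the same address in rows $j$ and $j+1$ violate $V$.* Choose the write port of the first cell and the read port of the second. Choose idle ports in earlier rows and closing ports in later rows. Again $G$ accepts.

3\. *The string encodes a solution and has no fault.* Suppose that some choice of ports is valid. By (†) and $Y(P_h)=\Lambda$, it contains no probe, and $P_h$ is a read or closing port. Let $P_j$ be the first read or closing port chosen. Then $j\ge1$, and $P_{j-1}$ is an idle or write port.

By the table, $D\subseteq Y(P_{j-1})\cup X(P_j)$ is possible only if $P_{j-1}$ is a write port and $P_j$ is a read port. Moreover, their cells must have the same address and violate $V$. This is a contradiction, so $G$ rejects.

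Every solution has an encoding as in case 3, and the lemma follows. ∎

### 4.5 Consequences for Inference

**Theorem 3.**

1. *$\ell_1(N)=2^{N^{\Theta(1)}}$, and $\ell_d(N)=2^{2^{N^{\Theta(1)}}}$ for $2\le d\le\infty$.*
2. *Computing a $\mathcal D_d$-descriptive expression for a given source is PSPACE-complete for $d=1$ and EXPSPACE-complete for $2\le d\le\infty$. That is, it can be done within the space bound, and every problem of the class can be decided in polynomial time with one call to any procedure that does it.*

*Proof.* The upper bounds are Theorem 1. For $d=1$, take $G$ from Lemma 3 and let $E$ denote $\alpha\{\beta_a\}^*\omega$, where $a$ ranges over the input letters. For $d\ge2$, take $G$ and $E$ from Lemma 5. In both cases $G\in\mathcal D_d$, and

$$K=L(E)\cup T_G$$

has a source of polynomial size. Theorem 2 has the following consequence.

> (‡) If $T_G\subseteq S\subseteq L(G)$, then the $\mathcal D_d$-descriptive expressions for $S$ are exactly those equivalent to $G$.

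*Hardness.* Let $r$ be any descriptive expression for $K$. By Theorem 2, $L(G)\subseteq L(r)$. If $L(E)\subseteq L(G)$, then $L(r)=L(G)$ by (‡). Otherwise $L(r)\ne L(G)$, because $r$ covers $L(E)$. Lemma 2 distinguishes the two cases in polynomial time. For $d=1$ this decides universality of NFAs, which is PSPACE-complete [12]. For $d\ge2$ it decides the corridor problem.

*Length.* Suppose that $L(E)\not\subseteq L(G)$, and let $\lambda$ be the length of a shortest string in the difference. For $\ell<\lambda$, let $S$ consist of $T_G$ and all strings of $K$ of length at most $\ell$. By (‡), every descriptive expression for $S$ is equivalent to $G$, and so does not even contain $K$. Hence the convergence length is at least $\lambda$.

For $d=1$, let $\mathcal A$ be a unary NFA made of disjoint cycles whose lengths are the first $n$ primes. Choose its final states so that it rejects $a^k$ iff $k\equiv-1$ modulo all these primes. It has polynomial size, and $\lambda\ge2^n-1$.

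For $d\ge2$, use a binary counter. A tile consists of a bit $b$, an incoming carry $y$, a flag, and one of the types *first*, *middle* and *last*.

- A flagged tile has $y=1$. Type *first* has $b=0$, and type *last* has $b=1$.
- The right neighbour has the same type and the carry $b\wedge y$.
- The neighbour in the next row has the same flag and the bit $b\oplus y$.

Let $\theta_{in}$ be the flagged tile of type *first*. Let $\theta_{out}$ be the unflagged tile of type *last* with $y=1$. In a solution the first column is flagged, so each row increments the previous one. The first row is all zeros and the last is all ones. Counting gives a solution, and every solution has at least $2^{2^n}$ rows. By Lemma 5, $\lambda\ge2^{2^n}$.

In both cases the source of $K$ has size polynomial in $n$. ∎

The lower bounds use only that the hypothesis class consists of ISOREs and contains the test expressions. So they hold for every such class.

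## 5 Conclusion and Future Work

The cost of descriptive generalization by ISOREs is governed by how often interleaving is nested inside iteration. At depth 0, where the ICHAREs lie, examples of linear length suffice. One level requires exponentially long examples in the worst case, and two levels require doubly exponentially long ones. These bounds apply to every learner whose output is descriptive for its sample, whatever its running time. If the source expression is given instead, the problem is PSPACE-complete at depth 1 and EXPSPACE-complete beyond.

We have not determined the exact complexity at depth 0. Our PSPACE and EXPSPACE bounds also do not apply when the input is an explicitly listed finite sample. It would be interesting to know whether checking that a given ISORE is descriptive for such a sample is already EXPSPACE-hard.
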